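# How far beyond the edge of chaos? The optimal gain in Neural Network Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weight variance of a deep network is commonly set to the critical value between order and chaos. Lindner, Dahmen, Krämer and Helias observed that the mean prediction of an infinitely wide Bayesian network peaks somewhat above this value. We determine where the peak lies and how much is gained there, for bias-free sigmoidal networks of depth $L$ trained on $D$ samples. If $L\to\infty$ with $D=O(\sqrt L)$, the optimal variance exceeds the critical one asymptotically by a fraction of at least $\sqrt{3/L}$. This holds for every learnable data distribution, and the constant is sharp and independent of the activation function. For classes that meet along a smooth boundary on the $d$-sphere, $d\ge3$, and $\log D\ll L\ll D^2$, the optimal excess is asymptotic to $\sqrt{3\log(D^2/L)/(dL)}$. On such tasks the error of a critical erf network is at least of order $1/\log D$, whatever its depth. Every supercritical network reaches $D^{-1/d}$ at a depth of order $\log D$. No expansion in the variability of the data is used.

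## I. Introduction

A neural network with Gaussian weights becomes a Gaussian process when its layers are infinitely wide [2]. Choosing an architecture then amounts to choosing a kernel, and a theory of generalization should say which kernel to choose. For a deep fully connected network the most sensitive parameter is the variance of the hidden weights, called the gain.

Statistical physics suggests an answer. Random recurrent networks become chaotic at a critical gain [3], and feed-forward networks have the same transition [4]. Away from it, information about the input is lost exponentially with depth. At a fixed training set, the mean predictor of a chaotic network collapses at the same speed [6]. These findings have led to the rule of initializing at the edge of chaos [4, 5, 7]. Recent work singles out the bias-free critical point as the setting in which correlations can be propagated to infinite depth [8].

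The theory of data variability by Lindner et al. [1] contains an observation at odds with this rule. For erf networks with up to fifty layers, their learning curve is best at a supercritical gain. The optimum moves towards the critical point as the depth grows. They suggest that the variability of the inputs may favor supercritical networks. This raises three questions. How does the optimum scale with depth and sample size? Is variability its cause? Does it offer more than a small numerical improvement?

Here we answer these questions. Section II describes the networks and the data. Section III A explains the relevant scale of the gain, Section III B treats arbitrary data, and Section III C treats classes with a common boundary. Section IV relates the results to the literature. The proofs are in the appendices.

## II. Setup

### A. Deep networks and Bayesian inference

#### 1. Background: The network kernel

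We use the architecture of [1], with inputs normalized to the unit sphere $S^d\subset\mathbb R^{d+1}$:

$$h^0=\mathbf Vx,\qquad h^l=\mathbf W^{(l)}\phi(h^{l-1})\quad(1\le l\le L),\qquad \text{output}=\mathbf U\phi(h^L)+\text{noise}.$$

The entries of $\mathbf V$, $\mathbf W^{(l)}$ and $\mathbf U$ are independent centered Gaussians with variances $\sigma_v^2$, $g/N_h$ and $\sigma_u^2/N_h$. The noise has variance $\lambda>0$, and the width $N_h$ is infinite.

The activation $\phi$ is odd, nondecreasing and smooth. It is bounded, as is each of its derivatives, and $\phi(h)/h$ is nonincreasing for $h>0$. We require

$$\phi'(0)=1,\qquad \gamma:=-\phi'''(0)>0 .$$

Examples are tanh, arctan and $\operatorname{erf}(\sqrt\pi h/2)$, which we call erf. The critical gain is $g=1$. For a different slope at the origin, read $g=\sigma_w^2\phi'(0)^2$.

Let $z,z'$ be standard Gaussians with correlation $c$, and put

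$$V(q)=\mathbb E\,\phi(\sqrt qz)^2,\qquad f_q(c)=\frac{\mathbb E\,\phi(\sqrt qz)\phi(\sqrt qz')}{V(q)} .$$

The layer variances are $q_0=\sigma_v^2$ and $q_{l+1}=gV(q_l)$. The kernel is a function of the overlap $c=x\cdot x'$:

$$K(c)=Q\,R(c),\qquad Q=\sigma_u^2V(q_L),\qquad R=R_L,\qquad R_j=f_{q_j}\circ\dots\circ f_{q_0}. \tag{1}$$

We write $\chi(q)=f_q'(1)$ for the susceptibility of one layer. For $g>1$, $q_*$ denotes the positive fixed point of the variance map.

#### 2. Background: Learning curves

Given $D$ independent samples $(x_i,y_i)$ with $y_i=\pm1$, the posterior mean is

$$\hat y(x)=\sum_i\alpha_iK(x\cdot x_i),\qquad \alpha=(\mathbf K+\lambda)^{-1}\mathbf y,\qquad \mathbf K_{ij}=K(x_i\cdot x_j).$$

The learning curve of [1] is the mean prediction on a test point $(x_*,y_*)$, averaged over the data. We measure it in the direction of the true label and also consider two errors:

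$$M=\mathbb E[y_*\hat y(x_*)],\qquad \mathcal E_1=1-M,\qquad \mathcal E_2=\mathbb E\,(y_*-\hat y(x_*))^2 .$$

Unless stated otherwise, $\phi,\sigma_v,\sigma_u,\lambda$ and the data law are fixed. The constants $C,\kappa>0$ and those in $\lesssim,\gtrsim,\asymp$ may depend on them, but not on $g$, $L$ or $D$.

### B. Our contribution

Reference [1] expands $M$ to first order in the fluctuations of the kernel matrix and finds the best gain by evaluating the result. We instead bound the complete data average, uniformly in depth, gain and sample size. This allows us to optimize over all $g>0$. It also lets the number of samples grow with the depth, which is where the advantage of chaos becomes large.

### C. Definition of the data sets

Section III B allows any law of $(x,y)$ on $S^d\times\{\pm1\}$, including label noise, subject to

**(D1)** $\mathbb E[y\,x^{\otimes n}]\neq0$ for some odd $n$.

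If (D1) fails, then $M=0$ for every network (1), because the kernel is odd. For one statement we also exclude repeated inputs. With $x,x'$ independent, we require

**(D2)** $\mathbb P(|x\cdot x'|>1-\delta)\le C\delta^{\zeta}$ for some $\zeta>0$ and all $\delta>0$.

Every bounded density satisfies (D2). The synthetic binary task of [1] satisfies (D1) for $p\ne1/2$, but not (D2).

Section III C concerns classes that touch. Let $e_\ell$ be the squared norm, under the uniform measure, of the component of $y$ in the spherical harmonics of degree $\ell$. We require

**(D3)** $d\ge3$, the label is an odd function $y(x)$ of the input, and $e_{>s}:=\sum_{\ell>s}e_\ell\asymp1/s$ for $s\ge1$.

The decay in (D3) holds whenever the classes are separated by a smooth hypersurface, for example for $y=\operatorname{sign}(x_1)$. Indeed, the heat that leaves a smooth domain by time $t$ is asymptotic to a positive multiple of $\sqrt t$ [16]. Hence so is $\sum_\ell e_\ell(1-e^{-t\ell(\ell+d-1)})$, and Karamata's Tauberian theorem [17] gives $e_{>s}\sim C/s$.

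Under (D3), the symbol $\mathcal E$ stands for either of the following:

- $\mathcal E_1$, with uniformly distributed inputs;
- $\mathcal E_2$, with any input density that lies between two positive constants.

## III. Results

### A. The kernel near the critical point

Write $g=1+\epsilon$. For small $\epsilon>0$ the variance settles at $q_*\approx\epsilon/\gamma$, so the signal grows linearly in $\epsilon$. The damage done by chaos is only quadratic. Each layer multiplies the tangent of the angle between two inputs by about $e^{\epsilon^2/6}$, whatever the activation. The natural variable is therefore

$$\tau=L\epsilon^2/6 .$$

At $g=1$ the maps $R_j$ converge to a function $\psi$, which records the effect of the first layers. Define

$$F_\tau(c)=\frac{c}{\sqrt{c^2+e^{2\tau}(1-c^2)}},\qquad \Psi_\tau=F_\tau\circ\psi .$$

Appendix A shows that if $L\to\infty$, $\epsilon\ge0$ and $L\epsilon^2/6\to\tau$, then

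$$\sqrt L\,K(c)\longrightarrow k_\tau(c):=\frac{\sigma_u^2}{\gamma}\sqrt{6\tau}\,\Psi_\tau(c). \tag{2}$$

The linear part of $k_\tau$ is proportional to $\sqrt\tau e^{-\tau}$. It peaks at $\tau=1/2$, that is, at $\epsilon=\sqrt{3/L}$. The next theorem shows that no task prefers a smaller gain.

### B. The optimal gain for arbitrary data

#### 1. The general result

Let $T_\tau$ be the integral operator with kernel $k_\tau(x\cdot x')$ on $L^2$ of the data law. For $\nu\ge0$ put

$$\rho=(\lambda+\nu T_\tau)^{-1}y,\qquad \Phi_\nu(\tau)=\langle y,T_\tau\rho\rangle .$$

We call a sequence of gains *near-optimal* if $M(g)\ge(1-o(1))\sup_{g'>0}M(g')$.

**Theorem 1.** *Assume (D1), and let $L\to\infty$ with $D/\sqrt L\to\nu\in[0,\infty)$.*

*(a) Uniformly for bounded $\tau\ge0$,*

$$\frac{\sqrt L}{D}\,M\big(1+\sqrt{6\tau/L}\big)\to\Phi_\nu(\tau).$$

*For $g\le1$ one has $|M|\lesssim D/L$.*

*(b) Near-optimal gains satisfy $\liminf\sqrt L\,(g-1)\ge\sqrt3$.*

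*(c) If (D2) also holds, then $L(g-1)^2/6$ is bounded along near-optimal gains, and its limit points maximize $\Phi_\nu$. At any maximizer $\tau$, the gain $g=1+\sqrt{6\tau/L}$ satisfies*

$$g=1+\sqrt{\frac{3}{(1-\omega)L}},\qquad \omega=\frac{\mathbb E[\rho\rho'\,\Psi_\tau(x\cdot x')^3]}{\mathbb E[\rho\rho'\,\Psi_\tau(x\cdot x')]}\in[0,1), \tag{3}$$

*where $\rho,\rho'$ are the values of $\rho$ at two independent samples.*

A critical network thus needs at least of order $L$ samples before its mean prediction is of order one. At the optimal gain, order $\sqrt L$ samples suffice.

#### 2. Homogeneous kernels and linear tasks

The zeroth-order theory of [1] sets all overlaps between distinct samples to $\pm u$, with $0<u<1$. It gives

$$M_0=\frac{DQR(u)}{\lambda+Q+(D-1)QR(u)} .$$

This is an increasing function of $QR(u)/(\lambda+Q)$, so its optimal gain does not depend on $D$. By (2) and the bounds (A2), the large-depth optimum maximizes $k_\tau(u)$. It is given by (3) with $\omega=\Psi_\tau(u)^2$. The supercritical optimum therefore exists without any variability.

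The constant $\sqrt3$ is sharp. For $x$ uniform on $S^d$ and $\mathbb E[y|x]=x_1$, one has $\omega=O(1/d)$ uniformly in $\tau$ and $\nu$ (Appendix B).

### C. Tasks with a decision boundary

#### 1. Critical and supercritical networks

When the classes touch, the two sides of the transition learn at different rates.

**Theorem 2.** *Assume (D3) and $D\ge2$.*

*(a) For every $\eta>0$ there is $\kappa_\eta>0$ such that $\mathcal E\ge\kappa_\eta D^{-\eta}$ for all depths and all $g\le1$. For erf, $\mathcal E\gtrsim1/\log D$. Both bounds persist if $\sigma_u$ and $\lambda$ are tuned, provided $Q/\lambda$ is at most a fixed power of $D$.*

*(b) For every fixed $g>1$ there are depths*

$$L\sim\frac{2\log D}{d\,\log\chi(q_*)}\qquad(D\to\infty)$$

*at which $\mathcal E\le C_gD^{-1/d}$. For all depths and gains, $\mathcal E\gtrsim D^{-1/d}$.*

To reach error $\delta$, a critical erf network needs a number of samples exponential in $1/\delta$. A supercritical network needs order $\delta^{-d}$. The last sentence of (a) shows that amplifying the small output of the critical network by any power of $D$ does not close this gap.

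#### 2. The position of the optimum

**Theorem 3.** *Assume (D3). Let $L/\log D\to\infty$ and $D^2/L\to\infty$, and put*

$$\epsilon_\star=\sqrt{\frac{3\log(D^2/L)}{d\,L}} .$$

*Then $\inf_{g>0}\mathcal E\asymp(D\epsilon_\star)^{-1/d}$. Every sequence of gains whose error is within a constant factor of this infimum satisfies*

$$g=1+(1+o(1))\,\epsilon_\star .$$

The optimum has a geometric meaning. The prior is correlated over an angle of order $R'(1)^{-1/2}$. The best rate is reached when a cap of this radius contains about $\lambda/Q$ training points, just enough to overcome the noise. More data therefore call for more chaos. This dependence on $D$ is absent for homogeneous kernels, so it is an effect of variability.

#### 3. Other architectures

Part of the comparison extends to all dot-product kernels.

**Proposition 4.** *Assume (D3). For every $K(c)=\sum_na_nc^n$ with $a_n\ge0$ and $K(1)<\infty$, and every $\lambda>0$,*

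$$\mathcal E\gtrsim\big(1+DK(1)/\lambda\big)^{-1/d},\qquad \mathcal E\gtrsim\big(1+DK'(1)/\lambda\big)^{-1/(d+2)} .$$

*The constants depend only on the data law.*

Up to a factor $d$, the number $K'(1)$ is the mean squared gradient of the prior output. It stays bounded with depth for any ordered or critical network started at its fixed-point variance, including networks with biases or ReLU units. At fixed $\lambda$, all of these miss the rate $D^{-1/d}$ by a power of $D$.

## IV. Discussion

The supercritical optimum found in [1] has two sources. The first is common to all tasks: just above the transition, the signal grows linearly in $g-1$, while correlations decay at a quadratic rate. This moves the optimum to at least $1+\sqrt{3/L}$. The second appears when inputs of opposite classes come arbitrarily close. The network must then separate nearby points, and chaos does this at an exponential rate. The optimum moves further out, and polynomial learning becomes possible.

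Several ingredients have precedents.

- The quadratic onset of chaos is known from recurrent networks [3], where Toyoizumi and Abbott found an advantage of the chaotic side for decoding [15].
- The $1/l$ decay of the critical variance and the nontrivial limit $\psi$ appear in [7, 8]. Continuous-depth limits of weakly nonlinear networks are studied in [10].
- The description of deep kernels by branching processes is due to Liang and Tran-Bach [9]. Di Lillo et al. classify the spectra of random networks by their susceptibility [12].
- Yang and Salman found numerically that the best depth grows with the degree of the target [11]. Radhakrishnan et al. showed that certain infinitely deep networks are consistent classifiers [13].
- The slow learning of rough targets by a fixed analytic prior, and its cure by rescaling, are known from van der Vaart and van Zanten [14].

To our knowledge, the optimal gain, its universal lower bound, and the separation of rates at $g=1$ uniformly in depth have not been obtained before. They agree with the collapse of chaotic predictors in [6], which concerns fixed $g$ and $D$ as $L\to\infty$.

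The width is sent to infinity first. Theorems 1 and 3 are asymptotic, so they explain the trend seen in [1] but do not give precise values at fifty layers. Theorem 3 also keeps the input dimension and the noise variance fixed. It would be useful to know how the optimum changes at finite width, and when the noise variance and the biases are optimized together with the gain.

## Appendices

### A. Propagation through the layers

Mehler's formula and Gaussian integration by parts give

$$f_q(c)=\sum_{n\text{ odd}}p_n(q)c^n,\qquad p_n(q)=\frac{q^n\,[\mathbb E\phi^{(n)}(\sqrt qz)]^2}{n!\,V(q)},\qquad f_q^{(k)}(1)=\frac{q^k\,\mathbb E\phi^{(k)}(\sqrt qz)^2}{V(q)} .$$

The $p_n$ form a probability distribution. Put $r=1-p_1$ and $\bar r=(\chi-1)/2$, so that $\bar r\ge r$. For $0<c<1$ let $H(c)=\frac12\log(c^{-2}-1)$, the logarithm of the tangent of the angle. Note that $H(F_\tau(c))=H(c)+\tau$.

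**Lemma A1.**

*(i) For bounded $q$, both $r$ and $\bar r$ equal $\gamma^2q^2/6+O(q^3)$. Moreover $\sum_nn^kp_n=1+O(q^2)$ for each $k$, and $f_q''(1)\lesssim\chi-1$.*

*(ii) For all $q>0$, $r\gtrsim\min(q,1)^2$. There is $\beta\in(0,1)$ with $p_1\chi^\beta\ge1$ for all $q>0$.*

*(iii) For $0<c<1$, with the upper bound valid when $\bar r<1$,*

$$\tfrac12\log(1+2r)\le H(f_q(c))-H(c)\le-\log(1-\bar r).$$

*Proof.* (i) Taylor expansion gives $V(q)=q-\gamma q^2+O(q^3)$ and $p_3=\gamma^2q^2/6+O(q^3)$. For $k\ge4$,

$$\sum_{n\ge5}n^kp_n\le C_k\big(f_q^{(4)}(1)+f_q^{(k)}(1)\big)=O(q^3).$$

This gives the claims for small $q$. They extend to bounded $q$ by continuity, because $r>0$ for a nonlinear $\phi$.

(ii) As $q\to\infty$, $\phi(\sqrt qz)$ tends to a multiple of $\operatorname{sign}z$, so $r\to1-2/\pi$. Together with (i), this gives the first claim.

For the second, let $\varphi=\phi(\sqrt q\,\cdot)$, $A=\mathbb E\,z\varphi(z)$ and $P(t)=\mathbb P(|z|\le t)$. The assumptions on $\phi$ imply $|\varphi(z)|\ge\varphi(t)\min(|z|/t,1)$ for every $t>0$. Integration by parts then gives $A\ge\varphi(t)P(t)/t$. Multiply by $t\varphi(t)$ and average over $t=|z|$:

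$$A^2\ge\mathbb E[\varphi(z)^2P(|z|)]>\tfrac12\,\mathbb E\varphi(z)^2 .$$

The last step is Chebyshev's inequality for two nondecreasing, nonconstant functions of $|z|$, with $\mathbb EP(|z|)=1/2$. Since $p_1=A^2/V(q)$, we get $r<1/2$. The limits of $r$ at $0$ and $\infty$ show that $r_0=\sup_qr<1/2$.

Now $(1-r_0)(1+2r_0)>1$, so for some $\beta<1$ the concave function $\log(1-r)+\beta\log(1+2r)$ is nonnegative at $r_0$. It vanishes at $0$, so it is nonnegative on $[0,r_0]$. Finally use $\chi\ge1+2r$.

(iii) Write $f_q(c)=c\,b(s)$ with $s=c^2$. Then

$$e^{2H(f_q(c))-2H(c)}=1+\frac{b(s)^{-2}-1}{1-s}.$$

The function $b$ is convex, with $b(0)=1-r$, $b(1)=1$ and $b'(1)=\bar r$. Thus $1-\bar r(1-s)\le b(s)\le1-r(1-s)$. The fraction therefore lies between $2r$ and $(1-\bar r)^{-2}-1$. ∎

**Lemma A2.** *Each $q_l$ is nondecreasing in $g$. For $g=1+\epsilon>1$ one has $q_l\to q_*$, and $q_*=\epsilon/\gamma+O(\epsilon^2)$ as $\epsilon\to0$. Put $q_*=0$ for $g\le1$, and $g_0=q_0/V(q_0)>1$. For $g\le g_0$, one has $q_l\le q_0$ and*

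$$q_*\le q_l\le q_*+C/(l+1). \tag{A1}$$

*Proof.* The function $V$ is increasing, which gives monotonicity in $g$. The ratio $w(q)=V(q)/q$ decreases from $1$ to $0$ because $\phi(h)/h$ does. Its derivative is continuous and negative, with $w'(0)=-\gamma$. Hence $gw(q_*)=1$ has a unique solution with the stated expansion, and $q_l$ converges to it monotonically.

For $1\le g\le g_0$ we have $q_*\le q_l\le q_0$. The differences $\delta_l=q_l-q_*$ obey

$$\delta_{l+1}=\delta_l-gq_l\big(w(q_*)-w(q_l)\big)\le\delta_l-\kappa\delta_l^2 .$$

So $\delta_l\le C/(l+1)$. The case $g<1$ follows by monotonicity. ∎

Define

$$\bar\epsilon=\min\{\max(g-1,0),1\},\qquad S=\tfrac12\sum_{l=0}^L\log\big(1+2r(q_l)\big),\qquad m_j=R_j'(1)=\prod_{l\le j}\chi(q_l),$$

and $m=m_L$. Lemma A2 gives $q_l\ge\min(q_*,q_0)\gtrsim\bar\epsilon$. Lemma A1(iii) gives $H(R(c))\ge H(c)+S$, and $c\le e^{-H(c)}$ holds for $0<c<1$. Since $V$ is bounded, we obtain for all gains

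$$Q\lesssim\bar\epsilon+\frac1L,\qquad S\gtrsim L\bar\epsilon^2,\qquad |R(c)|\le\frac{e^{-S}|c|}{\sqrt{1-c^2}} . \tag{A2}$$

Now let $L\to\infty$ and $0\le\epsilon\to0$, with $\tau=L\epsilon^2/6$ not necessarily bounded. We have $\epsilon\log L\le(1+6\tau)\log L/\sqrt L$. Hence (A1) gives, for fixed $J\ge0$,

$$\sum_{l=J+1}^L\Big(\frac{\gamma^2q_l^2}6+O(q_l^3)\Big)=\tau+o(1+\tau)+O\Big(\frac1{J+1}\Big). \tag{A3}$$

In particular,

$$\log m=2\tau(1+o(1))+O(1). \tag{A4}$$

For $g\le1$ the sum $\sum_lq_l^2$ is bounded, so $m\lesssim1$.

**Proof of (2).** At $g=1$ and $0<c<1$, the increments of $H(R_j(c))$ are summable by Lemma A1 and (A1). This defines $\psi$, which is odd and has $\psi(1)=1$. The $R_j$ are generating functions of distributions with bounded means. Hence $\psi$ is a generating function too, and $\psi'(0)=\prod_lp_1(q_l)>0$.

Let $L\epsilon^2/6\to\tau$. For fixed $J$, the map $R_J$ converges to its value at $g=1$. By Lemma A1(iii) and (A3), for large $J$ the remaining layers add $\tau+o(1)+O(1/J)$ to $H$. Letting $J\to\infty$ gives $R(c)\to\Psi_\tau(c)$. This extends to $[-1,1]$ by oddness and $R(1)=1$. Finally, (A1) gives $\sqrt LQ\to\sigma_u^2\sqrt{6\tau}/\gamma$. ∎

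### B. Proof of Theorem 1

In this appendix, norms refer to the data law. Let $T$ be the integral operator of $K$, and put $h=Ty$. Averaging over the test point gives $M=\mathbb E\sum_i\alpha_ih(x_i)$. Since $|\alpha|\le\sqrt D/\lambda$,

$$|M|\le\frac D\lambda\|h\|\le\frac{DQ}\lambda\big(\mathbb ER(x\cdot x')^2\big)^{1/2}. \tag{B1}$$

With (A2), this proves the bound for $g\le1$.

Next we control the error of the equivalent-kernel approximation [20]. Let $v=(\lambda+DT)^{-1}y$, so that $\|v\|\le1/\lambda$. Let $\mathbf v$ be its vector of values on the training set. The vector $\mathbf b=(\mathbf K+\lambda)\mathbf v-\mathbf y$ has entries

$$b_i=Qv_i-(Tv)(x_i)+\sum_{j\ne i}\big[\mathbf K_{ij}v_j-(Tv)(x_i)\big].$$

Given sample $i$, the brackets are independent and centered. Thus $\mathbb Eb_i^2\le(D+3)Q^2/\lambda^2$. We have $\alpha=\mathbf v-(\mathbf K+\lambda)^{-1}\mathbf b$ and $\|h\|\le Q$. The Cauchy–Schwarz inequality gives

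$$\big|M-D\langle y,T(\lambda+DT)^{-1}y\rangle\big|\le D\sqrt{D+3}\;Q^2/\lambda^2 .$$

For bounded $\tau$, the right side multiplied by $\sqrt L/D$ is $O(L^{-1/4})$. By (2) and dominated convergence, $\sqrt LT\to T_\tau$ in Hilbert–Schmidt norm along every sequence with $L\epsilon^2/6\to\tau$. This proves (a).

The expansion

$$F_\tau(c)=e^{-\tau}c\,\big[1-(1-e^{-2\tau})c^2\big]^{-1/2}$$

shows that all odd Taylor coefficients of $\Psi_\tau$ are positive for $\tau>0$. Each kernel $(x\cdot x')^n$ is positive semidefinite, and $\mathbb E[yy'(x\cdot x')^n]=|\mathbb E\,yx^{\otimes n}|^2$. So (D1) implies $T_\tau y\ne0$. Therefore $\Phi_\nu(\tau)>0$ and $\langle\rho,T_\tau\rho\rangle>0$.

Since $\partial_\tau F_\tau=-F_\tau+F_\tau^3$,

$$\Phi_\nu'(\tau)=\lambda\langle\rho,(\partial_\tau T_\tau)\rho\rangle=\lambda\langle\rho,T_\tau\rho\rangle\Big(\frac1{2\tau}-1+\omega\Big). \tag{B2}$$

The kernel $\Psi_\tau^3$ is positive semidefinite, so $\omega\ge0$. Thus $\Phi_\nu$ increases strictly on $[0,1/2]$, starting from $\Phi_\nu(0)=0$. By (a), a subsequence with $g\le1$, or with $L(g-1)^2/6\to\tau<1/2$, is beaten by $g=1+\sqrt{3/L}$ by a fixed factor. This proves (b).

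Under (D2), split the overlaps at $|c|=1-e^{-S}$. Then (A2) gives $\mathbb ER^2\lesssim e^{-\zeta S}+e^{-S}$. By (B1),

$$\frac{\sqrt L}D|M|\lesssim\big(\sqrt L\,\bar\epsilon+L^{-1/2}\big)\,e^{-\kappa L\bar\epsilon^2}.$$

Near-optimal gains therefore have bounded $\tau$, and $\Phi_\nu(\tau)\to0$ as $\tau\to\infty$. Part (a) shows that the limit points maximize $\Phi_\nu$. At a maximizer (B2) vanishes, which gives (3) and $\omega<1$. ∎

For the linear task of Section III B 2, $\mathbb E[\rho|x]$ is proportional to $x_1$. Hence $\omega=\mathbb E[c\Psi_\tau(c)^3]/\mathbb E[c\Psi_\tau(c)]$ with $c=x\cdot x'$. For $0<c<1$,

$$\Psi_\tau(c)\le c,\qquad e^{-\tau}\psi'(0)\,c\le\Psi_\tau(c)\le e^{-\tau}c/\sqrt{1-c^2}.$$

Thus $\omega\le\mathbb E[c^4/\sqrt{1-c^2}]/(\psi'(0)\,\mathbb Ec^2)=O(1/d)$.

### C. From the spectrum to the learning curve

From now on, norms, inner products and the operator $T$ refer to the uniform measure. Let $K$ be any kernel as in Proposition 4, with $Q=K(1)$. Let $\Lambda_\ell$ be its eigenvalue on the harmonics of degree $\ell$.

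**Lemma C.** *With constants that depend only on the input density,*

$$\mathcal E\lesssim(1+Q/\lambda)^2\sum_\ell\frac{e_\ell}{1+D\Lambda_\ell/\lambda}, \tag{C1}$$

$$\mathcal E\gtrsim e_{>s}\qquad\text{if } D\Lambda_\ell\le\lambda\text{ for all }\ell>s. \tag{C2}$$

The bounds for $\mathcal E_1$ are mode-wise versions of those in [18]. The upper bound for $\mathcal E_2$ is the leave-one-out argument of [19].

*Proof for $\mathcal E_1$.* The linear map from a target function to its averaged predictor commutes with all orthogonal transformations. By Schur's lemma it acts as a scalar $\mathcal L_\ell$ on degree $\ell$. Hence $\mathcal E_1=\sum_\ell e_\ell(1-\mathcal L_\ell)$. If $\mathbf Y$ holds the training values of a normalized harmonic of degree $\ell$, then

$$\mathcal L_\ell=\Lambda_\ell\,\mathbb E\,\mathbf Y^\top(\mathbf K+\lambda)^{-1}\mathbf Y .$$

For an upper bound, use $\mathbf K\succeq\Lambda_\ell\mathbf Y\mathbf Y^\top$ and Jensen's inequality. For a lower bound, average

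$$\mathbf Y^\top(\mathbf K+\lambda)^{-1}\mathbf Y\ge2t|\mathbf Y|^2-t^2\,\mathbf Y^\top(\mathbf K+\lambda)\mathbf Y$$

and optimize over $t$. Here $\mathbb E|\mathbf Y|^2=D$ and $\mathbb E\,\mathbf Y^\top\mathbf K\mathbf Y=DQ+D(D-1)\Lambda_\ell$. The result is

$$\frac{D\Lambda_\ell}{\lambda+Q+D\Lambda_\ell}\le\mathcal L_\ell\le\frac{D\Lambda_\ell}{\lambda+D\Lambda_\ell},$$

which implies both claims.

*Proof for $\mathcal E_2$.* Add the test point to the training set. Call the new predictor $\hat y_+$ and its coefficients $\alpha^+$. Let $\Sigma$ be the posterior covariance of the noiseless output given the original $D$ points. Gaussian conditioning gives

$$\alpha^+_*=\frac{y_*-\hat y(x_*)}{\lambda+\Sigma(x_*,x_*)},\qquad \hat y_+-\hat y=\alpha_*^+\,\Sigma(\cdot,x_*),\qquad 0\preceq\Sigma\preceq K. \tag{C3}$$

By exchangeability, $\mathcal E_2\le(\lambda+Q)^2\,\mathbb E|\alpha^+|^2/(D+1)$. The vector $\lambda\alpha^+$ is the training residual of $\hat y_+$. This predictor minimizes $\sum_i(y_i-f(x_i))^2+\lambda\|f\|_K^2$, where $\|\cdot\|_K$ is the reproducing kernel norm. So for every fixed $f$,

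$$\frac{\lambda^2\,\mathbb E|\alpha^+|^2}{D+1}\le C\|y-f\|^2+\frac\lambda D\|f\|_K^2 .$$

Choosing $f=T(T+\lambda/D)^{-1}y$ gives (C1).

For (C2), let $y_>$ be the part of $y$ of degree greater than $s$. Then $\|y_>\|^2=e_{>s}$ and $\|Ty_>\|\le(\lambda/D)\|y_>\|$. Decompose

$$e_{>s}=\mathbb E\langle y_>,y-\hat y\rangle+\mathbb E\langle y_>,\hat y_+\rangle-\mathbb E\langle y_>,\hat y_+-\hat y\rangle .$$

Each term is at most $C\sqrt{e_{>s}\mathcal E_2}$ in absolute value:

- For the first, use Cauchy–Schwarz and the lower bound on the density.
- The second equals $(D+1)\,\mathbb E[\alpha_*^+(Ty_>)(x_*)]$. Use $\mathbb E(\alpha_*^+)^2\le\mathcal E_2/\lambda^2$ and the upper bound on the density.
- For the third, (C3) gives $|\langle y_>,\Sigma(\cdot,x_*)\rangle|^2\le\langle y_>,Ty_>\rangle\,\Sigma(x_*,x_*)$. It also gives $|\alpha_*^+|\,\Sigma(x_*,x_*)^{1/2}\le|y_*-\hat y(x_*)|/\sqrt\lambda$.

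Hence $e_{>s}\lesssim\mathcal E_2$. ∎

### D. The spectrum, uniformly in depth

Let $\mu_\ell(n)$ be the eigenvalue of $(x\cdot x')^n$ on degree $\ell$. It vanishes unless $n-\ell$ is even and nonnegative. In that case, the Funk–Hecke and Rodrigues formulas give

$$\mu_\ell(n)=\frac{\Gamma(\frac{d+1}2)}{\sqrt\pi}\,\frac{n!\;\Gamma(\frac{n-\ell+1}2)}{2^\ell(n-\ell)!\;\Gamma(\frac{n+\ell+d+1}2)},\qquad \frac{\mu_{\ell+2}(n)}{\mu_\ell(n)}=1-\frac{2\ell+d+1}{n+\ell+d+1}.$$

Thus $\mu_\ell(n)$ decreases in steps of two, and $\mu_1(n)\asymp n^{-d/2}$ for odd $n$. Multiplying the ratios shows that, for odd $\ell$ and $n$,

$$\mu_\ell(n)\lesssim n^{-d/2},\qquad \mu_\ell(n)\gtrsim n^{-d/2}\quad\text{if }n\ge\ell^2. \tag{D1}$$

Let $N_\ell\asymp(\ell+1)^{d-1}$ be the number of harmonics of degree $\ell$. The Gegenbauer expansion of $c^n$ and its derivative, evaluated at $c=1$, give

$$\sum_\ell N_\ell\mu_\ell(n)=1,\qquad \sum_\ell N_\ell\mu_\ell(n)\,\frac{\ell(\ell+d-1)}d=n .$$

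By monotonicity, for all $n$ and all $\ell\ge1$,

$$\mu_\ell(n)\lesssim\ell^{-d}\min(1,n/\ell^2). \tag{D2}$$

Following [9], view $R_j$ as the generating function of an odd random integer $Z_j$, and put $Z=Z_L$. Then $Z$ is the final population of a branching process with offspring laws $p(q_L),\dots,p(q_0)$. We have $\mathbb EZ_j=m_j$ and $\Lambda_\ell=Q\,\mathbb E\mu_\ell(Z)$. The eigenvalues of even degree vanish.

**Lemma D.** *Let $\ell$ be odd.*

*(i) For $g\le1$, $\Lambda_\ell\le C_kQ\ell^{-k}$ for every $k$. For erf, $\Lambda_\ell\lesssim Qe^{-\kappa\ell}$.*

*(ii) For all $g$, $\Lambda_\ell\lesssim Q\ell^{-d}(\ell e^{-S})^{d/(d+1)}$.*

*(iii) For $g$ in a bounded range and $2\ell^2\le m$, $\Lambda_\ell\gtrsim Q\ell^{-d}(\ell^2/m)^\beta$.*

*Proof.* (i) We have $\Lambda_\ell\le Q\,\mathbb P(Z\ge\ell)$. By convexity, each generation multiplies the $k$th moment of the population by at most $\sum_nn^kp_n(q_l)=1+O(q_l^2)$. By (A1) the product of these factors is bounded. Markov's inequality gives the first claim.

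For erf, $f_q(c)=\arcsin(sc)/\arcsin s$ with $s=\pi q/(2+\pi q)$. Hence there is $\delta>0$ such that $f_q'(c)\le1+Cq^2$ for $q\le q_0$ and $1\le c\le1+\delta$. Put $\delta'=\delta/\prod_l(1+Cq_l^2)$, which is bounded below. Induction over the layers gives $R(1+\delta')\le1+\delta$. So $Z$ has an exponential tail, uniformly in $L$.

(ii) For real $n\ge1$, (A2) gives

$$\mathbb P(Z\le n)\le e\,R(e^{-1/n})\lesssim\sqrt n\,e^{-S}.$$

Use (D2) on $\{Z\le n\}$ and (D1) on its complement:

$$\Lambda_\ell\lesssim Q\big(\ell^{-d}\sqrt n\,e^{-S}+n^{-d/2}\big).$$

Now take $\sqrt n=(\ell^de^S)^{1/(d+1)}$.

(iii) The $q_l$ are bounded. The ratios $\xi_j=R_j''(1)/m_j^2$, with $\xi_{-1}=0$, satisfy

$$\xi_j=\frac{f_{q_j}''(1)}{\chi(q_j)^2}+\frac{\xi_{j-1}}{\chi(q_j)}\le C\Big(1-\frac1{\chi(q_j)}\Big)+\frac{\xi_{j-1}}{\chi(q_j)} .$$

By induction $\xi_j\le C$, so $\mathbb EZ_j^2\lesssim m_j^2$.

Let $j$ be the first layer with $m_j\ge2\ell^2$. Then $m_j\asymp\ell^2$. The Paley–Zygmund and Markov inequalities give $\mathbb P(\ell^2\le Z_j\le C\ell^2)\gtrsim1$ for a large enough $C$. By (D1), $\mathbb E\mu_\ell(Z_j)\gtrsim\ell^{-d}$.

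Keep only the linear term of each later layer. This shows that the Taylor coefficients of $R$ dominate those of $R_j\prod_{l>j}p_1(q_l)$. By Lemma A1(ii), the product is at least $(m_j/m)^\beta$. ∎

### E. Proofs of Proposition 4 and Theorems 2 and 3

**Proposition 4.** Summing (D2) against the $a_n$ gives $\Lambda_\ell\lesssim K(1)\ell^{-d}$ and $\Lambda_\ell\lesssim K'(1)\ell^{-d-2}$. Apply (C2) with $s=C(1+DK(1)/\lambda)^{1/d}$ and with $s=C(1+DK'(1)/\lambda)^{1/(d+2)}$. ∎

**An upper bound.** Let $g$ lie in a bounded range and let $m\ge2$. Since $d\ge3$ and $\beta<1$, we have $d-2\beta>1$. Summation over dyadic blocks, using (D3), gives

$$\sum_{\ell\le s}e_\ell\,\ell^{d-2\beta}\lesssim s^{d-2\beta-1}.$$

Split (C1) at $s=\sqrt{m/2}$ and apply Lemma D(iii) below this degree. Since $Q\lesssim1$,

$$\mathcal E\lesssim m^{-1/2}+\frac{m^{(d-1)/2}}{DQ}. \tag{E1}$$

**Theorem 2.** (a) By Lemma D(i), (C2) applies with $s=(1+C_kDQ/\lambda)^{1/k}$ for every $k$. For erf it applies with $s=C\log(2+DQ/\lambda)$. These constants do not depend on $\sigma_u$ or $\lambda$, and the claims follow.

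(b) For fixed $g>1$, Lemma A2 gives $Q\asymp1$ and $\log m\sim L\log\chi(q_*)$, where $\chi(q_*)>1$. Choose the first depth with $m\ge D^{2/d}$. Then $m\asymp D^{2/d}$, and (E1) gives the upper bound. The lower bound follows from Proposition 4 and $Q\lesssim1$. ∎

**Theorem 3.** Put $\nu=D/\sqrt L\to\infty$ and write $g=1+t\epsilon_\star$. The hypotheses give

$$L\to\infty,\qquad \epsilon_\star\to0,\qquad \frac{L\epsilon_\star^2}6=\frac{\log\nu}d,\qquad D\epsilon_\star=\nu^{1+o(1)} .$$

By (A4), $m=\nu^{2t^2/d+o(1)}$ uniformly for $0\le t\le2$. By (A1), $Q\lesssim\epsilon_\star$ for $t\le2$, and $Q\asymp\epsilon_\star$ for $1/2\le t\le2$.

*Attainment.* By continuity, some $t\in[1/2,2]$ has $m=(D\epsilon_\star)^{2/d}$. At this gain, (E1) gives

$$\mathcal E\lesssim(D\epsilon_\star)^{-1/d}=\nu^{-1/d+o(1)}. \tag{E2}$$

Fix $\eta\in(0,1/2]$.

*Gains that are too small.* Suppose $t\le1-\eta$, which includes all $g\le1$. Then eventually $m\le\nu^{2(1-\eta)/d}$. Since $K'(1)=Qm$, Proposition 4 gives

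$$\mathcal E\ge\nu^{-\frac1d+\frac{2\eta}{d(d+2)}-o(1)}. \tag{E3}$$

*Gains that are too large.* Suppose $t\ge1+\eta$, and put $\bar t=\bar\epsilon/\epsilon_\star$. By Lemma A2, every $q_l$ is at least $\underline q=q_*(1+(1+\eta)\epsilon_\star)$. By Lemma A1,

$$\inf_{q\ge\underline q}r(q)\sim(1+\eta)^2\epsilon_\star^2/6 .$$

Combining this with (A2), we eventually have

$$Q\lesssim\bar t\,\epsilon_\star,\qquad S\ge\frac\theta d\log\nu,\qquad \theta=\max(1+\eta,\;\kappa\bar t^{\,2}).$$

Let $\eta'=\eta/(2d+2)$ and $s=\nu^{(1-\eta')/d}$. The bound in Lemma D(ii) decreases with $\ell$. For all $\ell>s$ it gives

$$D\Lambda_\ell\lesssim\bar t\,\nu^{\eta'-\frac{\theta-1}{d+1}+o(1)}\lesssim\sqrt\theta\;\nu^{-\frac{\theta-1}{2d+2}+o(1)} .$$

This tends to zero uniformly in $\theta\ge1+\eta$. By (C2),

$$\mathcal E\gtrsim\nu^{-(1-\eta')/d}. \tag{E4}$$

Both (E3) and (E4) exceed (E2) by a positive power of $\nu$. Gains within a constant factor of the infimum therefore eventually satisfy $|t-1|<\eta$, for every $\eta$. In this window $Q\lesssim\epsilon_\star$, so Proposition 4 gives $\mathcal E\gtrsim(D\epsilon_\star)^{-1/d}$. This matches (E2). ∎
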